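\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iid}{i.\,i.\,d.}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\dC}{d_{\textup{C}}}
\newcommand{\dK}{d_{\textup{K}}}

\begin{document}

\title{Long Transcripts in Time Series: Efficient Dependence Tests and an Inversion Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transcripts, the group-theoretic differences of successive ordinal patterns, have recently been proposed for testing serial independence. A transcript retains only the rank pattern of a lag-1 scatter plot, so it might be expected to lose information about dependence at higher lags. We study this loss when first the sample size and then the pattern length tend to infinity. Consider any locally asymptotically normal alternative to independence whose score is a square-integrable martingale difference that is not purely marginal. We construct a linear statistic of the transcript frequencies, tailored to this score, whose Pitman efficiency relative to the best distribution-free test tends to one. By contrast, the mean Kendall distance only reaches the efficiency of the lag-1 Spearman autocorrelation, and the efficiency of the mean Cayley distance tends to zero. Against every stationary ergodic alternative with a continuous marginal distribution and without ties, the transcript deviance test approaches the optimal Bahadur exponent. If the process also has a conditional density given its past, an explicit formula consistently recovers each of its finite-dimensional copulas from a single long transcript.
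\end{abstract}


\section{Introduction}

Ordinal patterns (OPs), introduced by \citet{bandt02}, replace each window of a time series by the permutation that sorts it. Since permutations form a group, two OPs can be divided by each other. The quotient is the transcript of \citet{monetti09}, see also \citet{amigo12}. The Cayley and Kendall distances between two OPs are functions of their transcript. \citet{amigo26} review these tools and their applications.

\citet{weiss26a} used the transcripts of successive OPs for testing serial independence, and \citet{weiss26b} used them for process monitoring. For patterns of length~3, the former paper derives the null distribution of the transcript frequencies. Its simulations show that transcript tests often beat the OP-based tests of \citet{weiss22}, that the mean Kendall distance is powerful mainly against first-order autoregressions, and that the mean Cayley distance is usually weak. These findings raise a basic question: how much information about serial dependence do transcripts contain?

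There is reason to expect a substantial loss. A transcript of length~$m$ is computed from $m+1$ observations, but it is merely the rank pattern of the scatter plot of the $m$~points $(X_t,X_{t+1})$. This plot carries no time labels, and passing to frequencies also discards the order in which the transcripts occur. So it is not evident that transcript frequencies can efficiently detect, say, a dependence between $X_t$ and~$X_{t+5}$ when neighboring observations are independent.

The benchmarks are classical. Serial rank statistics attain the local power envelope of distribution-free tests \citep{hallin85,hallin03}, and the OP-distributions of all lengths determine an ergodic process with a given continuous marginal distribution \citep{bandt07}. Both results use ranks in their temporal order. The serial version of Kendall's tau was studied by \citet{ferguson00}, and \citet{baringhaus26} obtained efficiencies of pattern-based tests for independent bivariate observations. We are not aware of earlier efficiency or identification results for transcripts.

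In this paper, we show that transcripts reach both benchmarks as $m\to\infty$. The main result, Theorem~\ref{thmMain}, describes exactly which statistics can be reproduced by transcript frequencies under independence: all those that are orthogonal to changes of the marginal distribution. Hence, for each local alternative of the form \eqref{LAN} that is not purely marginal, and whatever lags it involves, there are transcript tests with Pitman efficiency tending to one. The two distances do not share this property. The mean Kendall distance ends up measuring a single lag-1 correlation, and the efficiency of the mean Cayley distance tends to zero (Theorem~\ref{thmDist}). For fixed ergodic alternatives, the deviance test of \citet{weiss26a} approaches the optimal Bahadur exponent (Theorem~\ref{thmBahadur}). If such a process has a conditional density given its past, one long transcript suffices to estimate its finite-dimensional copulas (Theorem~\ref{thmRecover}). All results concern coupling delay one and continuously distributed processes without ties. In the efficiency statements, the sample size tends to infinity before $m$~does.

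The proof of the main result rests on one observation. Iterating the inverse of a transcript follows the time series, except that it slips to a neighboring rank whenever the current value lies between the first and the last value of the window. When the window slides, these two values are renewed at every step, whereas the bulk of the window changes slowly. The slips therefore average to a known convolution, which can be approximately inverted.

Section~\ref{secPrelim} provides the combinatorial background. Section~\ref{secLocal} treats the local power of transcript statistics, and Section~\ref{secDist} that of the two distances. Section~\ref{secFixed} turns to fixed dependent processes. Section~\ref{secConcl} summarizes the results and lists open problems.


\section{Preliminaries}
\label{secPrelim}

\subsection{Transcripts and rank cycles}

Throughout, $(X_t)_{t\in\bbz}$ is a stationary real-valued process with continuous marginal distribution function~$G$, and ties have probability zero. We write $U_t=G(X_t)$ and $[m]=\{1,\ldots,m\}$. The $m$-OP $\pi_t\in S_m$ maps~$r$ to the position of the $r$th smallest value within $(X_t,\ldots,X_{t+m-1})$. As in \citet{weiss26a}, the \emph{transcript} between $\pi_t$ and~$\pi_{t+1}$ is the permutation
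\[
\tau_t=\tau_t^{(m)}:\quad r\ \mapsto\ \pi_t^{-1}\big(\pi_{t+1}(r)\big).
\]
The Cayley distance of the two OPs is $\dC=m-C(\tau_t)$, where $C$ counts cycles. Their Kendall distance~$\dK$ is the number of inversions of~$\tau_t$. Let $p_\tau$ be the distribution of~$\tau_t$, let $p^{(0)}_\tau$ be its value for an independent and identically distributed (\iid) process, and let $\widehat p_\tau$ be the vector of relative frequencies of $\tau_1,\ldots,\tau_n$. The latter uses $T=n+m$ observations.

Let $R_1,\ldots,R_m$ be the ranks of $X_1,\ldots,X_m$, and let $R'_2,\ldots,R'_{m+1}$ be the ranks of $X_2,\ldots,X_{m+1}$. The \emph{rank cycle} of the block $X_1,\ldots,X_m$ is the $m$-cycle
\[
c:\quad R_1\to R_2\to\cdots\to R_m\to R_1 .
\]
This encoding is known from the enumeration of the OPs of shifts \citep{elizalde09}. For \iid\ data, $c$ is uniform on the $m$-cycles and independent of the order statistics. A product such as $\gamma c$ will always mean $i\mapsto\gamma(c(i))$. For $a,b,x\in[0,1]$, put
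\[
\eps_{a,b}(x)=\ind(x>a)-\ind(x>b)\ \in\{-1,0,1\}.
\]

\begin{prop}
\label{propStructure}
Let $\sigma=\tau_1^{-1}$. Let $a=\widehat G(X_1)$ and $b=\widehat G(X_{m+1})$, where $\widehat G$ is the empirical distribution function of $X_1,\ldots,X_m$.

(a) We have $\sigma(R_t)=R'_{t+1}$ for all $t\in[m]$.

(b) We have $\sigma=\gamma c$, where $\gamma(R_1)=R'_{m+1}$ and $\gamma(i)=i-\eps_{a,b}(i/m)$ for $i\ne R_1$. Thus, $\gamma$ is a single cycle on the integer interval~$I$ with endpoints $R_1$ and~$R'_{m+1}$, and it fixes all other points.

(c) Each transcript arises from at most $m(m+1)$ OPs of length $m+1$. Hence, no entry of $p^{(0)}_\tau$ exceeds $1/(m-1)!$.
\end{prop}

\begin{proof}
Part~(a) holds because $\pi_1(R_t)=t=\pi_2(R'_{t+1})$. Part~(b) follows from $R'_t=R_t-\ind(X_1<X_t)+\ind(X_{m+1}<X_t)$ for $2\le t\le m$. For~(c), the triple $(\sigma,R_1,R'_{m+1})$ determines $\gamma$, then~$c$, and then all $R_t$ and~$R'_t$. It also determines the order of $X_1$ and~$X_{m+1}$ unless $R_1=R'_{m+1}$. This leaves at most $m^2+m$ possibilities.
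\end{proof}

So the transcript is the rank cycle, distorted between two levels $a$ and~$b$ that are not recorded. A related combinatorial problem is to locate the missing end marker of a Burrows--Wheeler transform \citep{giuliani21}. Our statistics will not need to locate $a$ and~$b$.

\subsection{Walks along a permutation}

Fix $k\ge0$ and $\rho\in S_m$. A \emph{$\rho$-walk with offsets} $e=(e_1,\ldots,e_k)\in\bbz^k$ is a sequence of \emph{stops} $i_0,\ldots,i_{k+1}\in[m]$ such that
\[
i_{j+1}=\rho(i_j+e_j)\qquad\text{for } j=0,\ldots,k,
\]
where $e_0=0$ and addition is modulo~$m$. For each~$e$ there are $m$ walks, and each map $i_0\mapsto i_j$ is a bijection. Hence,
\begin{equation}
\label{few}
\text{for given $e$, at most $k+2$ walks stop at a given point of } [m].
\end{equation}
Let $\nu_e^\rho$ be the empirical distribution of the $m$ vectors $(i_0,\ldots,i_{k+1})/m$. For the rank cycle, $\nu_0^c$ is the empirical distribution of $(R_t,\ldots,R_{t+k+1})/m$, with time read cyclically.

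A \emph{weight} is a bounded complex function $w(u,e)$ of $u=(u_0,\ldots,u_{k+1})\in[0,1]^{k+2}$ and $e\in\bbz^k$ that vanishes unless $\max_j|e_j|\le J$, for some finite \emph{range}~$J$. We define
\[
L(\rho;w)=\sum_e\int w(u,e)\,d\nu_e^\rho(u),
\qquad
w_{a,b}(u,e)=w\big(u,\,e+\eps_{a,b}(u)\big),
\]
where $\eps_{a,b}(u)=\big(\eps_{a,b}(u_1),\ldots,\eps_{a,b}(u_k)\big)$. Note that $w_{a,a}=w$.

\begin{lemma}
\label{lemStable}
Let $w$ be a weight that is Lipschitz in~$u$. The following deterministic bounds hold with constants that depend only on~$w$.

(a) In the notation of Proposition~\ref{propStructure}, $L(\sigma;w)=L(c;w_{a,b})+O(1/m)$.

(b) Let $a,b\in[0,1]$ be arbitrary, and let $c$ be the rank cycle of any block of $m$ numbers, with ties broken by time. Then $L(c;w_{a,b})$ changes by $O(1/m)$ if one entry of the block is deleted or replaced. It changes by $O(\eta+1/m)$ if $a$ and~$b$ are moved by at most~$\eta$.
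\end{lemma}

\begin{proof}
(a) Take a $c$-walk with offsets~$e$ whose stops $i_1,\ldots,i_{k+1}$ avoid~$R_1$. By Proposition~\ref{propStructure}\,(b), the sequence $i_0,\gamma(i_1),\ldots,\gamma(i_{k+1})$ is a $\sigma$-walk with offsets $e_j+\eps_{a,b}(i_j/m)$. This correspondence is a bijection onto the $\sigma$-walks, with their offsets, whose last $k+1$ stops avoid $\gamma(R_1)$. It moves each stop by at most one. By \eqref{few}, only $O(1)$ walks of non-zero weight are left out on either side.

(b) Delete the entry of rank~$r$. Consider a walk whose stops all have cyclic distance greater than $J+2$ from $r$, $m$, $am$ and~$bm$. The same entries form a walk with the same offsets in the shortened block. Its normalized stops change by $O(1/m)$, and the values of $\eps_{a,b}$ do not change. By \eqref{few}, this matches all but $O(1)$ of the relevant walks in both blocks. A replacement is a deletion followed by an insertion. Finally, moving $a$ and~$b$ only affects walks with a stop within $\eta m$ of $am$ or~$bm$, and there are $O(\eta m+1)$ of these.
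\end{proof}


\section{Local Efficiency of Transcript Statistics}
\label{secLocal}

\subsection{Approximation theorem and power envelope}

In Sections~\ref{secLocal} and~\ref{secDist}, expectations refer to the null hypothesis, under which the~$U_t$ are \iid\ uniform. A \emph{local variable} is a square-integrable function of finitely many~$U_t$, and it is called \emph{marginal} if it has the form $\psi(U_0)$. A \emph{score} is a square-integrable function $\phi$ of $U_0,U_{-1},\ldots$ with $E[\phi\,|\,U_{-1},U_{-2},\ldots]=0$. Complex values are allowed in the proofs. Writing $Y_t$ for the time shift of~$Y$ by~$t$, we define the long-run covariance and variance
\[
\langle Y,Y'\rangle=\sum_{t\in\bbz}\Cov(Y,Y'_t),
\qquad
\|Y\|^2=\langle Y,Y\rangle=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{t=1}^nY_t .
\]
For linear combinations of local variables and scores, the series has finitely many non-zero terms. We have $\|Y_t-Y\|=0$, and $\|\phi\|^2=E|\phi|^2$ for a score. Furthermore,
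\begin{equation}
\label{window}
\|Y\|^2\le 2\ell\,E|Y|^2\qquad\text{if $Y$ depends on $\ell$ consecutive variables } U_t .
\end{equation}
For a function~$F$ on~$S_m$, we also write $F$ for the local variable $F(\tau_1)$. The ranks in a window are independent of the sum of $\psi(U_t)$ over that window. So $F$, like any function of an OP, is orthogonal to all marginal variables. For long transcripts, this is the only restriction.

\begin{theorem}
\label{thmMain}
Let $Y$ be a real local variable or a real score. Then
\[
\lim_{m\to\infty}\ \min_{F:\,S_m\to\mathbb R}\ \big\|F(\tau^{(m)}_1)-Y\big\|=0
\]
if and only if $Y$ is orthogonal to all marginal variables.
\end{theorem}

The proof occupies Sections~\ref{secConstr} and~\ref{secProof}. We first draw the consequences for testing. A \emph{local alternative with score}~$\phi$ is a sequence of distributions of $(X_1,\ldots,X_T)$ whose log-likelihood ratios with respect to the \iid\ law satisfy, under that law,
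\begin{equation}
\label{LAN}
\Lambda_T=\frac1{\sqrt T}\sum_{t=1}^T\phi_t-\frac12\,E[\phi^2]+o_P(1).
\end{equation}
For example, the Gaussian autoregression $X_t=\theta\,T^{-1/2}X_{t-d}+\epsilon_t$ with standard normal innovations has the score $\theta X_0X_{-d}$.

Let $\phi^*=\phi-E[\phi\,|\,U_0]$ be the serial part of the score, and assume $\phi^*\ne0$. It is a score that is orthogonal to all marginal variables. Tests whose level is asymptotically~$\alpha$, uniformly over continuous \iid\ laws, have limiting power at most
\begin{equation}
\label{envelope}
\Phi\big(\|\phi^*\|-z_{1-\alpha}\big),
\end{equation}
where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its quantile. This well-known envelope follows from the Neyman--Pearson lemma if the \iid\ laws with the marginal score $E[\phi\,|\,U_0]$ are taken as the null \citep[cf.][]{hallin03}.

For real~$F$ with $\|F\|>0$, consider the distribution-free test that rejects if
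\[
\sqrt n\,\sum_{\rho\in S_m}F(\rho)\,\big(\widehat p_\tau(\rho)-p_\tau^{(0)}(\rho)\big)\ >\ z_{1-\alpha}\,\|F\| .
\]
Under the null, this statistic and~$\Lambda_T$ are jointly asymptotically normal, by the central limit theorem for finitely dependent sequences and approximation of~$\phi$ by local scores. By Le Cam's third lemma \citep[Chapter~6]{vaart98}, the limiting power is $\Phi(\langle F,\phi^*\rangle/\|F\|-z_{1-\alpha})$. With the appropriate sign of~$F$, the Pitman efficiency relative to \eqref{envelope} is therefore
\[
\eff(F,\phi)=\frac{\langle F,\phi^*\rangle^2}{\|F\|^2\,\|\phi^*\|^2}\ \le\ 1 .
\]

\begin{cor}
\label{corPitman}
(a) For every local alternative with $\phi^*\ne0$, there are functions $F_m$ on~$S_m$ such that $\eff(F_m,\phi)\to1$ as $m\to\infty$.

(b) Fix~$\ell$, and let $\widehat p_\pi$ be the frequency vector of the first $n$ OPs of length~$\ell$. There are deterministic matrices $\mathbf T_m$ such that, under the null,
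\[
\lim_{m\to\infty}\ \lim_{n\to\infty}\ n\,E\big|\mathbf T_m\,\widehat p_\tau-\widehat p_\pi\big|^2=0 .
\]
\end{cor}

\begin{proof}
For~(a), apply Theorem~\ref{thmMain} to $Y=\phi^*$. For~(b), apply it to the indicator of each $\ell$-OP, and add a constant to~$F$ so that the means agree.
\end{proof}

\subsection{Construction of the statistics}
\label{secConstr}

The essential case of Theorem~\ref{thmMain} is $Y=h(U_0,\ldots,U_{k+1})$ with
\begin{equation}
\label{monomial}
h(u)=\exp\Big(2\pi\mathrm i\sum_{j=0}^{k+1}\omega_ju_j\Big),
\qquad \omega_j\in\bbz,\quad \omega_0\ne0,\quad \omega_{k+1}\ne0 .
\end{equation}
Let $q_u$ be the distribution of $\eps_{A,B}(u)$ on~$\bbz^k$, where $A$ and~$B$ are independent and uniform on $[0,1]$. It is symmetric, Lipschitz in~$u$, and depends on $u_1,\ldots,u_k$ only. We invert convolution with~$q_u$ by a truncated Neumann series, as in the iteration of \citet{landweber51}. With $\delta_0$ the unit mass at~$0$ and $N\ge1$, put
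\begin{equation}
\label{defF}
\kappa_u=\sum_{l=0}^{N-1}(\delta_0-q_u)^{*l},
\qquad
w(u,e)=h(u)\,\kappa_u(e),
\qquad
F_{m,N}(\tau)=L(\tau^{-1};w).
\end{equation}
This weight is Lipschitz in~$u$. For fixed $h$ and~$N$, evaluating $F_{m,N}$ at a transcript takes $O(m)$ operations, so the $m!$ frequencies never have to be tabulated.

\begin{lemma}
\label{lemDeconv}
For every~$u$,
\[
\sum_e\kappa_u(e)^2\le N^2
\qquad\text{and}\qquad
\sum_e\big(q_u*\kappa_u-\delta_0\big)(e)^2\le\frac{k+1}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
On the torus $|z_1|=\cdots=|z_k|=1$, the Fourier transform of~$q_u$ is $|Q(z)|^2\in[0,1]$, where
\[
Q(z)=\int_0^1\ \prod_{1\le j\le k:\ u_j>a}z_j\ da .
\]
So the transform of~$\kappa_u$ lies in $[0,N]$, and Parseval's identity gives the first bound. Since $\delta_0-q_u*\kappa_u=(\delta_0-q_u)^{*N}$, the second sum equals $E(1-|Q(z)|^2)^{2N}$ for uniform~$z$.

The points $u_1,\ldots,u_k$ cut $[0,1]$ into intervals of lengths $s_0,\ldots,s_k$. We have $Q=\sum_ls_l\zeta_l$, where $\zeta_l$ is the product of the~$z_j$ that belong to the $k-l$ largest of these points. After multiplication by a common independent uniform phase, which leaves $|Q|$ unchanged, $\zeta_0,\ldots,\zeta_k$ are independent and uniform on the circle. Choose~$l$ with $s_l\ge1/(k+1)$ and condition on the other phases. Then $|Q|\ge s_l|\sin\vartheta|$, where the angle~$\vartheta$ between $\zeta_l$ and the remaining sum is uniform. (If that sum is zero, measure the angle from any direction.) Using $\sin\vartheta\ge2\vartheta/\pi$ on $[0,\pi/2]$, we get
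\[
E(1-|Q|^2)^{2N}\le\frac2\pi\int_0^\infty e^{-8Ns_l^2\vartheta^2/\pi^2}\,d\vartheta=\frac{\sqrt{\pi/8}}{s_l\sqrt N}\le\frac{k+1}{\sqrt N}.\qedhere
\]
\end{proof}

The inversion error is thus small in~$\ell^2$. The next lemma shows that this is the relevant norm, because walks with different offsets are asymptotically uncorrelated.

\begin{lemma}
\label{lemOrth}
Let $c$ be a uniformly random $m$-cycle, let $h$ be as in \eqref{monomial}, and let $v$ be a weight that depends on~$u$ only through $u_1,\ldots,u_k$. Then
\[
m\,E\big|L(c;hv)\big|^2\ \le\ \frac{\beta_k}{m^k}\sum_{x\in[m]^k}\sum_e\big|v(x/m,e)\big|^2+O(1/m).
\]
Here, $\beta_k$ depends only on~$k$, and the $O$-constant only on~$h$ and on bounds for $|v|$ and for the range of~$v$.
\end{lemma}

\begin{proof}
Let $m$ be large. Expand $m^2E|L(c;hv)|^2$ as a sum over offsets $e,e'$ and sequences $i,i'\in[m]^{k+2}$. The summand is $(hv)(i/m,e)\,\overline{(hv)(i'/m,e')}$ times the probability that $c$ contains all the arcs
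\[
i_j+e_j\to i_{j+1}\qquad\text{and}\qquad i'_j+e'_j\to i'_{j+1}\qquad(j=0,\ldots,k).
\]
Fix $e$ and~$e'$. Call the tails and heads of these arcs \emph{slots}. Each of the $4(k+1)$ slots is attached to one of the $2(k+2)$ summation variables.

For a partition~$\mathcal P$ of the slots, identify two arcs if their tails lie in a common block and their heads lie in a common block. Let $r(\mathcal P)$ be the number of distinct arcs. Put $p(\mathcal P)=1/\big((m-1)\cdots(m-r(\mathcal P))\big)$ if the distinct arcs form disjoint directed paths on the blocks, and $p(\mathcal P)=0$ otherwise. The above probability equals $p(\mathcal P_0)$, where $\mathcal P_0$ partitions the slots according to their values. By M\"obius inversion on the partition lattice,
\[
p(\mathcal P_0)=\sum_{\mathcal P}\alpha(\mathcal P)\ \ind(\text{the slot values are constant on each block of }\mathcal P).
\]
Here, $\alpha(\mathcal P)$ is a fixed integer combination of the values of~$p$ at refinements of~$\mathcal P$. A refinement has at least as many distinct arcs, so $|\alpha(\mathcal P)|=O(m^{-r(\mathcal P)})$ with a constant that depends only on~$k$.

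Now fix~$\mathcal P$. Merge summation variables that have slots in a common block, and let $V$ be the number of resulting classes. The equations imposed by~$\mathcal P$ have at most $m^V$ solutions. The classes and the $r=r(\mathcal P)$ distinct arcs form a directed multigraph, which is the union of the two walks. There are three cases.

\emph{Case 1: one of the end variables $i_0,i_{k+1},i'_0,i'_{k+1}$ is alone in its class.} This variable has only one slot, so it is unconstrained, and it does not enter~$v$. Summing over it gives zero by \eqref{monomial}.

\emph{Case 2: $V\le r$.} The contribution of~$\mathcal P$ is $O(m^{V-r})=O(1)$.

\emph{Case 3: $V>r$, and no end variable is alone.} Some component of the multigraph is then a tree, and it contains one of the walks. A directed walk in a tree cannot revisit a vertex, so the variables of this walk lie in distinct classes. Since its end variables are not alone, the other walk visits both of its end vertices. That walk thus lies in the same tree and is also a simple path with $k+1$ arcs. Paths in a tree are unique, so the two walks coincide arc by arc. This forces $r=k+1$, $i=i'$ and $e=e'$. The contribution is at most a constant depending on~$k$ times
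\[
\ind(e=e')\ m^{-(k+1)}\,m^2\sum_{x\in[m]^k}|v(x/m,e)|^2 .
\]
Summing over $\mathcal P$, $e$ and~$e'$, and dividing by~$m$, proves the lemma.
\end{proof}

We also need to replace ranks by the variables~$U_t$. The following is a mean-square version of the usual representation of serial rank statistics \citep{hallin85}.

\begin{lemma}
\label{lemHajek}
Let $c$ be the rank cycle of $U_1,\ldots,U_m$, and let $h_t=h(U_t,\ldots,U_{t+k+1})$ with $h$ as in \eqref{monomial}. Then
\[
E\,\Big|\int h\,d\nu_0^c-\frac1m\sum_{t=1}^mh_t\Big|^2=O(m^{-2}).
\]
\end{lemma}

\begin{proof}
The last $k+1$ terms contribute $O(1/m)$. In the other terms, expand $h$ around $(U_t,\ldots,U_{t+k+1})$. Since $E(R_t/m-U_t)^4=O(m^{-2})$, the second-order remainder is $O(1/m)$ in~$L^2$. The linear term of coordinate~$j$ equals
\[
\frac{2\pi\mathrm i\,\omega_j}{m^2}\sum_{t,s}h_t\,\big(\ind(U_s\le U_{t+j})-U_{t+j}\big).
\]
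Its second moment is a sum over quadruples $(t,s,t',s')$. A term vanishes if one of the four indices has distance greater than $k+1$ from the other three. If that index is~$s$, integrate over~$U_s$. If it is~$t$, integrate over one of $U_t,U_{t+k+1}$ that differs from~$U_{t+j}$. The same applies to $s'$ and~$t'$. Only $O(m^2)$ quadruples remain.
\end{proof}

\subsection{Averaging over sliding windows}
\label{secProof}

\begin{prop}
\label{propKey}
For $h$ as in \eqref{monomial}, the statistics \eqref{defF} satisfy
\[
\limsup_{m\to\infty}\ \big\|F_{m,N}(\tau_1)-h(U_0,\ldots,U_{k+1})\big\|^2\ \le\ \frac{2\beta_k(k+1)}{\sqrt N}.
\]
\end{prop}

\begin{proof}
Fix an integer $M\ge1$. The $O$-constants below may depend on $h$, $N$ and~$M$. The windows $U_t,\ldots,U_{t+m-1}$ with $t\in[M]$ share the \emph{core} $U_{M+1},\ldots,U_m$ of length $m'=m-M$. Let $c$ and~$\widehat G$ now denote the rank cycle and the empirical distribution function of the core, and put
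\[
a_t=\widehat G(U_t),\qquad b_t=\widehat G(U_{t+m})\qquad(t\in[M]).
\]
The core arises from each window by $M$ deletions, which change the empirical distribution function by $O(1/m)$. So Lemma~\ref{lemStable} gives $F_{m,N}(\tau_t)=L(c;w_{a_t,b_t})+O(1/m)$. Averaging over~$t$, we obtain
\begin{equation}
\label{average}
\frac1M\sum_{t=1}^MF_{m,N}(\tau_t)-\int h\,d\nu_0^c=L(c;hv)+O(1/m),
\end{equation}
where
\[
v(u,e)=\frac1M\sum_{t=1}^M\kappa_u\big(e+\eps_{a_t,b_t}(u)\big)-\delta_0(e).
\]
The random weight~$v$ is bounded by $N+1$ and has range~$N$. It is a function of the order statistics of the core and of variables outside the core. Hence it is independent of~$c$, and Lemma~\ref{lemOrth} applies conditionally on~$v$.

Fix~$u$. The vectors $\eps_{a_t,b_t}(u)$, $t\in[M]$, agree with the vectors $\eps_{U_t,U_{t+m}}(u)$ unless one of the $2M$ variables $U_t,U_{t+m}$ lies within $\sup_x|\widehat G(x)-x|$ of some~$u_j$. By the Glivenko--Cantelli theorem, this event has probability $o(1)$, uniformly in~$u$. The vectors $\eps_{U_t,U_{t+m}}(u)$ are independent with the symmetric distribution~$q_u$. Splitting into squared mean and variance, Lemma~\ref{lemDeconv} therefore yields
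\begin{align*}
E\sum_ev(u,e)^2
&\le\sum_e(q_u*\kappa_u-\delta_0)(e)^2+\frac1M\sum_e\kappa_u(e)^2+o(1)\\
&\le\frac{k+1}{\sqrt N}+\frac{N^2}M+o(1),
\end{align*}
uniformly in~$u$. Now define
\[
D=\frac1M\sum_{t=1}^MF_{m,N}(\tau_t)-\frac1{m'}\sum_{t=M+1}^mh_t .
\]
By \eqref{average} and Lemmas~\ref{lemOrth} and~\ref{lemHajek},
\[
\limsup_{m\to\infty}\ m\,E|D|^2\le\beta_k\Big(\frac{k+1}{\sqrt N}+\frac{N^2}M\Big).
\]
The variable~$D$ depends on at most $m+M+k+1$ consecutive observations. So by \eqref{window}, $\limsup_m\|D\|^2$ is at most twice the right-hand side. Since the seminorm ignores time shifts, $\|D\|=\|F_{m,N}(\tau_1)-h_0\|$. This quantity does not depend on~$M$, so we may let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
The condition is necessary because every~$F$ is orthogonal to the marginal variables. For sufficiency, let $\eta>0$. There is a trigonometric polynomial in finitely many~$U_t$ within $\|\cdot\|$-distance~$\eta$ of~$Y$. For a local variable, this follows from \eqref{window}. For a score, it holds because the trigonometric monomials in $U_0,U_{-1},\ldots$ that involve~$U_0$ form an orthonormal basis of the space of scores.

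Up to a time shift, every trigonometric monomial is constant, marginal, or of the form \eqref{monomial}. Hence $\|Y-H-\psi(U_0)\|\le\eta$ for a marginal variable $\psi(U_0)$ and a finite linear combination~$H$ of monomials \eqref{monomial}. Both $Y$ and~$H$ are orthogonal to $\psi(U_0)$, so $\|Y-H\|\le\eta$. Apply Proposition~\ref{propKey} with large~$N$ to each monomial of~$H$. For all large~$m$, this gives a function~$F$ on~$S_m$ with $\|F-Y\|\le2\eta$. The real part of~$F$ satisfies the same bound.
\end{proof}


\section{Local Efficiency of Algebraic Distances}
\label{secDist}

The tests based on the mean Kendall and Cayley distances correspond to $F=\pm\dK$ and $F=\pm\dC$. Let $\lambda=(2U_{-1}-1)(2U_0-1)$ be the score of the lag-1 Spearman autocorrelation. It satisfies $\|\lambda\|=1/3$.

\begin{theorem}
\label{thmDist}
For every real score~$\phi$ with $\phi^*\ne0$,
\[
\textup{(a)}\quad\lim_{m\to\infty}\eff(\dK,\phi)=\frac{9\,\big(E[\lambda\phi]\big)^2}{\|\phi^*\|^2},
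\qquad\qquad
\textup{(b)}\quad\lim_{m\to\infty}\eff(\dC,\phi)=0 .
\]
\end{theorem}

\begin{example}
For a Gaussian AR$(1)$ process with parameter~$\varrho$ and $m=3$, the orthant formula for bivariate normal vectors gives the mean Kendall distance
\[
\tfrac1\pi\Big(2\arccos\tfrac{\varrho-1}2+\arccos\tfrac\varrho2\Big).
\]
Its derivative at $\varrho=0$ is $-(2/\sqrt3+1/2)/\pi$, and the null variance is $\|\dK\|^2=59/60$ \citep{weiss26a}. So the efficiency for $m=3$ is about $0.28$. By Theorem~\ref{thmDist}, it tends to $9/\pi^2\approx0.91$ as $m\to\infty$. For a Gaussian autoregression at a single lag $d\ge2$, both distances have limiting efficiency zero. The transcript tests of Corollary~\ref{corPitman} have limiting efficiency one in all these cases.
\end{example}

\subsection{Kendall distance}

Part~(a) is a sliding-window form of the known asymptotic equivalence of the serial Kendall and Spearman statistics \citep{ferguson00}.

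\begin{proof}[Proof of Theorem~\ref{thmDist}\,(a)]
By Proposition~\ref{propStructure}\,(a), $\dK$ counts the discordant pairs among the points $(U_{t-1},U_t)$, $2\le t\le m+1$. With
\[
\xi_{s,t}=\operatorname{sgn}(U_{s-1}-U_{t-1})\operatorname{sgn}(U_s-U_t)-\lambda_s-\lambda_t,
\]
it follows that $\binom m2-2\dK=(m-1)\sum_t\lambda_t+\sum_{s<t}\xi_{s,t}$. We have $E[\xi_{s,t}\,\xi_{s',t'}]=0$ if one index has distance at least two from the other three. So the last sum has second moment $O(m^2)$, and \eqref{window} gives
\[
\Big\|\frac{2\,\dK}{m(m-1)}+\lambda\Big\|=O(m^{-1/2}).
\]
The claim follows because $\langle\lambda,\phi^*\rangle=E[\lambda\phi]$.
\end{proof}

\subsection{Cayley distance}

We use Theorem~3.1 of \citet{stanley11} in the following form. Let $\rho$ be a fixed permutation of $\ell$ points with cycle lengths $l_1,\ldots,l_s$, and let $c$ be a uniformly random $\ell$-cycle on these points. Then
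\begin{equation}
\label{stanley}
E\big[x^{C(\rho c)}\big]=\sum_{j=0}^{\ell-1}g_j\binom{x+\ell-1-j}{\ell},
\quad\text{where}\quad
\sum_jg_jy^j=\frac1{1-y}\prod_{i=1}^s(1-y^{l_i}).
\end{equation}
Let $\mathcal H_\ell=1+\frac12+\cdots+\frac1\ell$.

\begin{lemma}
\label{lemCycles}
Let $\gamma$ be a fixed $\ell$-cycle. Let $c$ be uniform among the $\ell$-cycles on the same set that contain a given path $x_0\to\cdots\to x_j$ of distinct points, where $0\le j\le r$. Let $Z$ be the number of cycles of $\gamma c$ inside $B=\{x_0,\ldots,x_{j-1}\}$, which is determined by the path. Then
\[
E\,C(\gamma c)=\mathcal H_\ell+Z+O(1/\ell),
\]
with a constant that depends only on~$r$. If $j=0$, then also $E\,2^{C(\gamma c)}\le\ell+2$.
\end{lemma}

\begin{proof}
The last claim is \eqref{stanley} at $x=2$. In \eqref{stanley}, we have $g_0=1$ and $|g_i|\le2^s$. Differentiating at $x=1$ gives
\begin{equation}
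\label{meancycles}
E\,C(\rho c)=\mathcal H_\ell+\frac1\ell\sum_{i=1}^{\ell-1}(-1)^{i-1}g_i\binom{\ell-1}{i-1}^{-1}=\mathcal H_\ell+O(2^s/\ell).
\end{equation}
For the conditioned cycle, write $c=\beta c'$, where $\beta$ is the cycle $x_0\to\cdots\to x_j\to x_0$. Then $c'$ fixes $B$ pointwise and is a uniform $(\ell-j)$-cycle on the complement of~$B$. Let $\rho$ be the first-return map of $\gamma\beta$ to this complement. It has at most $j+1$ cycles, since $\beta$ is a product of $j$ transpositions. The first-return map of $\gamma c=\gamma\beta c'$ is $\rho c'$. Hence $C(\gamma c)=Z+C(\rho c')$, and \eqref{meancycles} applies with $\ell-j$ in place of~$\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmDist}\,(b)]
Let $\Gamma=m-\dC=C(\gamma c)$, with $\gamma$, $c$ and~$I$ as in Proposition~\ref{propStructure}. We show that the covariance of~$\Gamma$ with a fixed bounded local variable grows much more slowly than~$\|\Gamma\|$.

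Call a time $s\in\{2,\ldots,m\}$ \emph{inner} if $U_s$ lies between $U_1$ and~$U_{m+1}$. The interval~$I$ consists of $R_1$ and the ranks of the inner times. The first-return map $c_I$ of~$c$ to~$I$ visits these ranks in temporal order. Every cycle of $\gamma c$ meets~$I$, so $\Gamma$ is the number of cycles of $\gamma c_I$ on~$I$. Given~$\gamma$, the cycle~$c_I$ is uniform. Lemma~\ref{lemCycles} thus gives $E\,2^\Gamma\le m+2$, and hence $E\,\Gamma^2=O(\log^2m)$.

Let $Y$ be a bounded real function of $U_0,\ldots,U_r$, and put $|Y|_2=(EY^2)^{1/2}$. In $\langle\Gamma,Y\rangle=\sum_{t=1-r}^{m+1}\Cov(\Gamma,Y_t)$, the $2r+2$ terms with $t\notin\{2,\ldots,m-r\}$ are $O(|Y|_2\log m)$. To average the other terms, draw $t$ uniformly from $\{2,\ldots,m-r\}$, independently of the process. Condition on $U_1$, on~$U_{m+1}$, on the block $(U_t,\ldots,U_{t+r})$, and on the unordered set of the remaining values among $U_2,\ldots,U_m$, but not on~$t$. Regarding the block as a single item, all temporal orders of the items are equally likely. Therefore, $c_I$ is uniform among the cycles that contain the path formed by the inner times of the block. (There is no constraint if the block has at most one inner time.)

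By Lemma~\ref{lemCycles}, the conditional mean of~$\Gamma$ is $\mathcal H_{\ell_0}+Z+O(1/\ell_0)$, where $\ell_0-1$ is the number of inner times outside the block. The variable~$\ell_0$ is independent of~$Y_t$. It takes each value with probability $O(1/m)$, so $E[1/\ell_0]=O(m^{-1}\log m)$. Moreover, $Z\le r$, and $Z\ne0$ requires two values of the block to have adjacent ranks. Thus $EZ=O(1/m)$. Altogether,
\begin{equation}
\label{cayleycov}
\langle\Gamma,Y\rangle=(m-r-1)\,E[Z\,Y_t]+O\big(|Y|_2\log m\big),
\end{equation}
with a constant that depends only on~$r$. In particular, $\langle\Gamma,Y\rangle=O(\log m)$ for every fixed bounded local~$Y$.

Next, apply \eqref{cayleycov} with $r=1$ and $Y=\ind(|U_0-U_1|\le m^{-1/2})$. Both $|Y|_2$ and $\|Y\|$ are $O(m^{-1/4})$. Here, $Z=1$ if and only if $U_t$ and~$U_{t+1}$ have adjacent ranks among $U_1,\ldots,U_{m+1}$ and the sequence $U_1,U_t,U_{t+1},U_{m+1}$ is monotone. This event has probability
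\[
\frac{2\binom m3}{(m+1)m(m-1)(m-2)}=\frac1{3(m+1)} .
\]
Given this event, $|U_t-U_{t+1}|$ is a uniform spacing with mean $1/(m+2)$, so $Y_t=1$ with probability tending to one. Hence $\langle\Gamma,Y\rangle\to1/3$, and the Cauchy--Schwarz inequality shows that $\|\Gamma\|$ is at least of order $m^{1/4}$.

Consequently, $\langle\Gamma,Y\rangle/\|\Gamma\|\to0$ for every fixed bounded local~$Y$. Such variables approximate $\phi^*$ in $\|\cdot\|$, so $\langle\Gamma,\phi^*\rangle/\|\Gamma\|\to0$ as well.
\end{proof}


\section{Transcripts of Dependent Processes}
\label{secFixed}

From now on, $(X_t)$ is a fixed stationary and ergodic process, still with a continuous marginal distribution and without ties.

\subsection{Bahadur optimality of the deviance test}

The tests of Corollary~\ref{corPitman} are tailored to a score. Against fixed alternatives, no tailoring is needed. Let $D(\cdot\,\|\,\cdot)$ be the Kullback--Leibler divergence. The $H_\tau$-test of \citet{weiss26a} rejects for large values of the deviance $D(\widehat p_\tau\|p_\tau^{(0)})$. Let $\Pi_n^{(m)}$ be its exact P-value for pattern length~$m$. Let $\mathcal I\in[0,\infty]$ be the mutual information between $X_0$ and $(X_{-1},X_{-2},\ldots)$, which is zero only for \iid\ processes.

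\begin{theorem}
\label{thmBahadur}
If $\Pi_T$ are P-values computed from $X_1,\ldots,X_T$ that are valid under all continuous \iid\ laws, then $\limsup_T(-T^{-1}\log\Pi_T)\le\mathcal I$ almost surely. The deviance test satisfies
\[
\lim_{m\to\infty}\ \liminf_{n\to\infty}\ \Big(-\frac1n\log\Pi_n^{(m)}\Big)=\mathcal I\qquad\text{almost surely.}
\]
In particular, if $(X_t)$ is not \iid, the test is consistent against it for all sufficiently large~$m$.
\end{theorem}

\begin{proof}
For the upper bound, we follow \citet{ragha70}. Let $\mathcal I<\infty$. Then $(X_1,\ldots,X_T)$ has a density~$f_T$ with respect to the product of its marginals, and $T^{-1}\log f_T(X_1,\ldots,X_T)\to\mathcal I$ almost surely by the ergodic theorem for densities of \citet{barron85}. For $\eta>0$, the event that $\Pi_T\le e^{-T(\mathcal I+2\eta)}$ and $f_T\le e^{T(\mathcal I+\eta)}$ has probability at most $e^{-T\eta}$. The Borel--Cantelli lemma gives the bound.

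For the lower bound, split $\tau_1,\ldots,\tau_n$ according to $t$ modulo $m+1$. Under the null, each subsequence is \iid{} By convexity, a deviance of at least~$x$ forces a deviance of at least~$x$ in one subsequence. By the method of types \citep[Chapter~11]{cover06}, this has null probability at most
\[
(m+1)\,(n+1)^{m!}\,\exp\big(-x\lfloor n/(m+1)\rfloor\big).
\]
Under the alternative, $\widehat p_\tau\to p_\tau$ almost surely. So the limit inferior in the theorem is at least $D(p_\tau\|p_\tau^{(0)})/(m+1)$.

Let $H$ denote Shannon entropy. Put $Z_t=\lceil KU_t\rceil$, and let $N_z$ count the $t\in[m+1]$ with $Z_t=z$. Given $Z_1,\ldots,Z_{m+1}$, at most $\prod_zN_z!$ OPs of length $m+1$ are possible. By Proposition~\ref{propStructure}\,(c),
\begin{align*}
D(p_\tau\|p_\tau^{(0)})&\ge\log(m-1)!-H(\tau_1)\\
&\ge\log(m-1)!-E\log\textstyle\prod_zN_z!-H(Z_1,\ldots,Z_{m+1}).
\end{align*}
Since $N_z/m\to1/K$, Stirling's formula shows that the first two terms together equal $m\log K+o(m)$. Thus,
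\[
\liminf_{m\to\infty}\ \frac{D(p_\tau\|p_\tau^{(0)})}{m+1}\ \ge\ \log K-H(Z_0\,|\,Z_{-1},Z_{-2},\ldots).
\]
The right-hand side is the mutual information between $Z_0$ and its past. It increases to~$\mathcal I$ as $K\to\infty$ through the powers of two.
\end{proof}

\subsection{An inversion formula}

We say that $(X_t)$ has a \emph{predictive density} if the conditional distribution of~$X_0$ given $X_{-1},X_{-2},\ldots$ is almost surely absolutely continuous. This holds for the AR, QMA, TEAR and ARCH processes simulated by \citet{weiss26a}. It also holds for any stationary ergodic signal observed with additive \iid\ noise that is independent of the signal and has a density. No mixing condition is imposed.

Define $\chi$ on~$\bbz$ by
\[
\chi(-1)=\chi(0)=\chi(1)=1,\qquad \chi(-2)=\chi(2)=-1,\qquad \chi=0\ \text{ elsewhere.}
\]
The idea is that exactly one of the offsets $-1,0,1$ repairs the slip of the transcript. The other two lead to wrong continuations, which are cancelled by the two offsets $\pm2$ that are certainly wrong.

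\begin{theorem}
\label{thmRecover}
Let $(X_t)$ be stationary and ergodic with a predictive density. Let $f:[0,1]^{k+2}\to\mathbb R$ be Lipschitz, and let $\sigma$ be the inverse of~$\tau_1^{(m)}$. Then, as $m\to\infty$,
\[
\sum_{e\in\{-2,\ldots,2\}^k}\chi(e_1)\cdots\chi(e_k)\int f\,d\nu_e^\sigma\ \longrightarrow\ E\,f(U_0,\ldots,U_{k+1})\qquad\text{in } L^1 .
\]
\end{theorem}

The cancellation works because all wrong continuations are statistically alike, as the next lemma shows.

\begin{lemma}
\label{lemExchange}
In the setting of Theorem~\ref{thmRecover}, let $c$ be the rank cycle of $X_1,\ldots,X_m$. If $e,e'\in\bbz^k$ have their zeros in the same coordinates, then $\int f\,d\nu_e^c-\int f\,d\nu_{e'}^c\to0$ in~$L^1$.
\end{lemma}

\begin{proof}
Call a random block \emph{$K$-dithered} if its entries are $(Z_t-W_t)/K$, $t\in[m]$, where $Z$ is any random vector in $[K]^m$ and the~$W_t$ are \iid\ uniform on $[0,1]$ and independent of~$Z$.

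\emph{Step 1: the claim holds for $K$-dithered blocks with fixed~$K$.} Condition on~$Z$, and call the set of times with a common value of~$Z_t$ a cell. The ranks of a cell fill a fixed interval, and they are assigned to its times by a uniform bijection, independently across cells. For a walk with a uniform start, let $t_j$ and~$s_j$ be the times with ranks $i_j$ and $i_j+e_j$. Then $t_{j+1}=s_j+1$ modulo~$m$.

Compare this with the following ideal walk. The time~$t_0$ is uniform. The stop~$i_j$ is drawn uniformly from the rank interval of the cell of~$t_j$. If $e_j=0$, then $s_j=t_j$, and otherwise $s_j$ is drawn uniformly from the cell of~$t_j$. Again, $t_{j+1}=s_j+1$. Every $t_j$ is then uniform on~$[m]$. The mean~$\mu_e$ of~$f$ along the ideal walk depends on~$e$ only through the positions of its zeros.

Run two real walks from independent starts, with offsets bounded by~$J$, and reveal the bijections only as needed. The rank of a new time is uniform among the unseen ranks of its cell, and the time of a new rank is uniform among the unseen times of its cell. So the two real walks can be coupled to agree with two independent ideal walks, unless the latter
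\begin{itemize}
\item visit a cell with fewer than $\sqrt m$ elements,
\item draw a rank within $2J$ of an end of its interval or of an earlier rank, or
\item draw a time within cyclic distance $k+1$ of an earlier time.
\end{itemize}
The small cells contain at most $K\sqrt m$ times, so these events have total probability $O(m^{-1/2})$. Hence, uniformly in~$Z$,
\[
E\Big[\int f\,d\nu^c_{d}\int f\,d\nu^c_{d'}\ \Big|\ Z\Big]=\mu_d\,\mu_{d'}+O(m^{-1/2})\qquad\text{for } d,d'\in\{e,e'\}.
\]
Since $\mu_e=\mu_{e'}$, the difference of the two integrals tends to zero in~$L^2$.

\emph{Step 2: approximation by dithered blocks.} After an increasing diffeomorphism, we may assume $X_t\in(0,1)$. Let $g_t$ be the conditional density of~$X_t$ given its past. For $\eta>0$, choose $B$ with $P(g_t(X_t)>B)\le\eta$. Let $\widetilde X_t=X_t$ if $g_t(X_t)\le B$, and otherwise let $\widetilde X_t$ be a fresh uniform variable. The process $(\widetilde X_t)$ is stationary, and its conditional densities given the past are bounded by $B+1$.

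Let $D_m$ and~$D_{m,K}$ be the divergences from the uniform distribution of $(\widetilde X_t)_{t\in[m]}$ and of $Z=(\lceil K\widetilde X_t\rceil)_{t\in[m]}$, respectively. Both are superadditive in~$m$, and $D_m\le m\log(B+1)$. Also, $D_{m,K}\uparrow D_m$ as $K$ runs through the powers of two. Therefore,
\[
\lim_m\frac{D_m}m=\sup_m\sup_K\frac{D_{m,K}}m=\sup_K\lim_m\frac{D_{m,K}}m<\infty .
\]
So there is a~$K$ such that $D_m-D_{m,K}\le\eta^2m$ for all large~$m$. By the chain rule, $D_m-D_{m,K}$ is the mean divergence of the conditional law of $(\widetilde X_t)_{t\in[m]}$ given~$Z$ from the uniform law on the cube specified by~$Z$.

By the inequality of \citet{marton86}, see \citet[Section~8.1]{boucheron13}, a law with divergence~$D$ from a product measure on $m$ coordinates can be coupled with that measure so that, on average, at most $\sqrt{mD/2}$ coordinates differ. Apply this given~$Z$ and use Jensen's inequality. It follows that $X_1,\ldots,X_m$ can be coupled with a $K$-dithered block so that, on average, at most $2\eta m$ entries differ.

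By Lemma~\ref{lemStable}\,(b) with $a=b$, replacing these entries changes each integral by $O(\eta)$ in~$L^1$, with a constant that does not depend on~$K$. Apply Step~1 and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmRecover}]
By Lemma~\ref{lemStable}\,(a), the statistic equals
\begin{equation}
\label{stencil}
\sum_{e\in\{-3,\ldots,3\}^k}\int f(u)\prod_{j=1}^k\chi\big(e_j+\eps_{a,b}(u_j)\big)\,d\nu_e^c(u)+O(1/m).
\end{equation}
Put $e^*_j=\ind(e_j\ne0)$. We claim that $\nu^c_e$ may be replaced by $\nu^c_{e^*}$ at a cost $o(1)$ in~$L^1$, although $a$ and~$b$ are random. Given $\eta>0$, there is a finite family of Lipschitz functions, bounded by $\sup|f|$, with the following property. For any $a$, $b$ and~$e$, the integrand in \eqref{stencil} agrees with a member of the family wherever all~$u_j$ have distance greater than~$\eta$ from $a$ and~$b$. To obtain it, round $a$ and~$b$ to a fine grid and smooth the jumps. By \eqref{few}, the excluded set has mass $O(\eta+1/m)$ under each of the measures. So the claim follows from Lemma~\ref{lemExchange}.

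After the replacement, fix~$u$ and collect the offsets with the same~$e^*$. The sum of their coefficients factorizes over the coordinates. Write $\eps=\eps_{a,b}(u_j)\in\{-1,0,1\}$. A coordinate with $e_j^*=0$ contributes $\chi(\eps)=1$, and a coordinate with $e^*_j=1$ contributes
\[
\sum_{d\ne0}\chi(d+\eps)=\sum_{d\in\bbz}\chi(d)-\chi(\eps)=0 .
\]
Only $\int f\,d\nu_0^c$ remains. By the ergodic theorem, $\max_{t\in[m]}|R_t/m-U_t|\to0$ almost surely, and this integral converges to $Ef(U_0,\ldots,U_{k+1})$ almost surely and, being bounded, in~$L^1$.
\end{proof}

\begin{cor}
\label{corIdentify}
Let $(X_t)$ and $(X'_t)$ be stationary ergodic processes with predictive densities and with marginal distribution functions $G$ and~$G'$. Then either $(G(X_t))$ and $(G'(X'_t))$ have the same law, or the total variation distance between their transcript distributions tends to one as $m\to\infty$. In particular, if the transcript distributions agree for infinitely many~$m$, the OP-distributions agree for all lengths.
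\end{cor}

\begin{proof}
If the two laws differ, some Lipschitz function~$f$ of finitely many consecutive coordinates has different means under them. The statistic of Theorem~\ref{thmRecover} then converges to two different constants.
\end{proof}

\begin{remark}
Stationarity of the process cannot be weakened to stationarity of its OP-series. A random walk with positive increments and one with negative increments have different OPs, but all their transcripts equal the identity.
\end{remark}


\section{Conclusions}
\label{secConcl}

Although a transcript records only a lag-1 rank plot, the frequencies of long transcripts are efficient for dependence at any lag. Under independence, they reproduce every local statistic that is orthogonal to the marginal distribution (Theorem~\ref{thmMain}), so suitable transcript tests approach the local power envelope. For ergodic processes, the deviance test approaches the optimal Bahadur exponent (Theorem~\ref{thmBahadur}). Among ergodic processes with a predictive density, the transcript distributions determine the process up to its marginal distribution (Corollary~\ref{corIdentify}). Reducing transcripts to a mean distance, by contrast, has a lasting cost in local power (Theorem~\ref{thmDist}). This ranking is broadly in line with the simulations of \citet{weiss26a} for $m=3$.

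All results are asymptotic in~$m$, and we have not determined rates of convergence. The rate in Corollary~\ref{corPitman} and the choice of $m$ and~$N$ for a given sample size are natural next questions. It also remains open whether transcript frequencies are efficient at dependent null models, and whether Corollary~\ref{corIdentify} extends to noise-free observations of higher-dimensional dynamical systems.


\end{document}
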